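# Graph Classification with Logarithmic-Size References: The Trade-off Between Reference Size and Graph Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph Reference Distribution Learning (GRDL) labels a graph by comparing its $n$ node embeddings with one $m$-point reference per class in Gaussian maximum mean discrepancy (MMD). Its correctness guarantee requires both $m$ and $n$ to be at least of order $\Delta^{-2}$, where $\Delta$ is the MMD between the classes. We determine how far this can be improved when the references are optimized for known class distributions, with i.i.d. node embeddings and a fixed kernel. For two classes, fixed dimension and $m\ge5$, the graph size needed in the worst case is
$$\Delta^{-\max\{2,\ \Phi(m/\ln(1/\Delta))\}}$$
up to polylogarithmic factors, for an explicit function $\Phi$. The exponent falls from $4$ to its optimal value $2$, which it reaches at $m\approx0.557\ln(1/\Delta)$. The lower bound rests on a Fourier tail inequality for measures with few sign changes, proved by comparison with the Gaussian unitary ensemble. We also treat arbitrary dimension and any fixed number of classes. If one zero coordinate is appended to the embeddings, references of size $O_\epsilon(\ln(1/\Delta))$ achieve any constant error on graphs with $O(\Delta^{-2-\epsilon})$ nodes.

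## 1 Introduction

Most graph neural networks reduce the node embeddings of a graph to one vector before classifying it. GRDL (Wang and Fan, 2024) keeps the embeddings as an empirical distribution and returns the class whose reference distribution is nearest in MMD. The reference size $m$ controls the cost of this layer, so it is natural to ask how small it can be.

Wang and Fan (2024, Theorem 3.3) model both the embeddings and the references as samples from class distributions. If these are at MMD at least $\Delta$ from each other, their condition for classifying $N$ graphs correctly with probability $1-\delta$ is
$$\Delta>\Big(\frac1{\sqrt m}+\frac1{\sqrt n}\Big)\Big(4+4\sqrt{\log(2N/\delta)}\Big).\tag{1}$$
The two sizes play the same role in (1). However, the references are trainable, and they need not resemble their classes in order to separate them. We ask what replaces (1) for the best references. Our contributions are as follows.

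- For two classes in fixed dimension and $m\ge 5$, we determine the trade-off between $m$ and $n$ up to polylogarithmic factors.
  - We construct two distributions on which all references of size $o(\ln(1/\Delta))$ need $\Delta^{-4+o(1)}$ nodes.
  - For small $\Delta$, references of size $0.56\ln(1/\Delta)$ achieve the graph size $O(\Delta^{-2}\ln(N/\delta))$ of (1). This reduces $m$ exponentially, and $0.56$ cannot be replaced by $0.55$.
- With one appended zero coordinate, logarithmic size suffices in every dimension and for any fixed number of classes. This costs a factor $\Delta^{-\epsilon}$ in $n$ and gives a weaker dependence on the error probability.

Section 2 describes the model and the constructions. Section 3 states and discusses the results, and Section 4 reviews related work. The proofs are in the appendices.

## 2 Proposed Approach

### 2.1 Model Framework

After rescaling, the kernel is $k(x,x')=e^{-|x-x'|^2/2}$ on $\mathbb R^d$. Class $y\in[K]$ has a distribution $P_y$, and $\mathrm{MMD}(P_y,P_{y'})\ge\Delta$ for $y\ne y'$. The node embeddings $\mathbf H=(X_1,\dots,X_n)$ of a class-$y$ graph are i.i.d. from $P_y$.

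A reference is any list $\mathbf D=(d_1,\dots,d_m)$ of points of $\mathbb R^d$, with equal weights. Up to a term independent of $\mathbf D$, the GRDL score $-\mathrm{MMD}^2(\mathbf H,\mathbf D)$ equals
$$\frac2{mn}\sum_{i,l}k(X_i,d_l)-\frac1{m^2}\sum_{l,l'}k(d_l,d_{l'}).\tag{2}$$
A graph is classified correctly if its own class has strictly the largest score. We write $\mathrm{err}_n$ for the probability that this fails, maximized over the classes. The references may depend on $n$ and on the $P_y$.

For $K=2$, let $n_d^*(m,\Delta)$ be the least $n_0$ with the following property: for every $\Delta$-separated pair on $\mathbb R^d$ and every $n\ge n_0$, some references of size $m$ have $\mathrm{err}_n\le1/4$.

### 2.2 Design of the References

A *score rule* gives class $y$ the score $\frac1n\sum_if_y(X_i)-t_y$. GRDL has no free weights or thresholds, but it can imitate both. Small displacements of shared points act as weights, and points far from the data set the thresholds.

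**Lemma 2.1 (Realizable rules).** *For each of the following rules, the infimum of $\mathrm{err}_n$ over references of size $m$ is at most the error of the rule.*

*(a) The $t_y$ are arbitrary, and $(f_y)_{y\in[K]}$ is a pointwise limit of tuples $f_y=\sum_{l=1}^{m-2}c_{yl}\cdot\nabla_bk(b_l,\cdot)$ with $b_l,c_{yl}\in\mathbb R^d$.*

*(b) $K=2$, $m\ge5$, and the rule compares $\frac1n\sum_ik(z,X_i)$ with a threshold $t\in(0,1)$.*

We apply (a) to Gaussians multiplied by polynomials of degree $O(\ln(1/\Delta))$.

### 2.3 Design of the Hard Distributions

Throughout, $L=\ln(1/\Delta)$, and $B_r=B(0,r)$ is a closed ball. Let $\rho$ be $\gamma=\mathcal N(0,L^4I)$ conditioned on $B_{L^4}$, and let $U$ be uniform on $B_{L^6}$. For a large constant $A=A(d)$, put
$$\eta=L^{-A},\qquad\omega^2=4L-4(A+d+1)\ln L,$$
$$Q_{1,2}=(1\pm\eta\sin\omega x_1)\,\rho,\qquad P_y=\tfrac12Q_y+\tfrac12U.\tag{3}$$
The classes differ only by a wave of frequency $\omega$. MMD attenuates this wave by $e^{-\omega^2/4}\approx\Delta$, while a single reference point attenuates it by $e^{-\omega^2/2}\approx\Delta^2$. The question is how much of this loss $m$ points can recover through cancellation.

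## 3 Theoretical Analysis

### 3.1 Preliminaries

**Rate function.** For $s,w\ge0$, let
$$J(s,w)=\sup_{0\le v<1}\,(vw-2s\operatorname{artanh}v).$$
This function is convex and homogeneous of degree one. It is nondecreasing and 1-Lipschitz in $w$, and it vanishes for $w\le2s$. For $0<2s<w$, the supremum is attained at $v=\sqrt{1-2s/w}$, and
$$-\partial_sJ(s,w)=\ln\frac{1+v}{1-v}\le\ln\frac{2w}s.\tag{4}$$
Set $\Phi(\tau)=J(\tau,4)$. Thus $\Phi(0)=4$ and
$$\Phi(\tau)=4\sqrt{1-\tau/2}-2\tau\operatorname{artanh}\sqrt{1-\tau/2}\qquad(0<\tau\le2).$$
Let $\tau_*=0.557\ldots$ be the solution of $\Phi(\tau_*)=2$.

**Conventions.** We write $\hat f(\xi)=\int f(x)e^{-i\xi\cdot x}dx$ and $Pf=\int f\,dP$. The orthonormal Hermite functions are $h_j$, with $h_0\propto e^{-x^2/2}$. Constants $C,c>0$ may change between lines. They may depend on $d$, except in Theorem 3.4 and its proof.

### 3.2 Main Results

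**Theorem 3.1 (Lower bound).** *For every $d$ there is $C$ such that, for $\Delta\le1/C$, the pair (3) has $\mathrm{MMD}(P_1,P_2)\ge\Delta$ and satisfies the following.*

*(a) If $m\le L$ and $n\le L^{-C}\Delta^{-\Phi(m/L)}$, all references of size $m$ have $\mathrm{err}_n\ge0.4$.*

*(b) If $2m\le L$ and $n\le L^{-C}\Delta^{-\Phi(2m/L)}$, the same holds for every score rule in which each $f_y$ is a real combination of $m$ functions $k(a,\cdot)$.*

Part (b) covers weighted references and references that use extra coordinates.

**Theorem 3.2 (Upper bound).** *For every $d$ there is $C$ such that, for $\Delta\le1/C$, $m\ge5$, every $n$ and every $\Delta$-separated pair on $\mathbb R^d$, some references of size $m$ satisfy*
$$\mathrm{err}_n\le\exp\big(-nL^{-C}\Delta^{\max\{2,\Phi(m/L)\}}\big).$$
*If $m\ge\tau L$ for a fixed $\tau>\tau_*$, the bound improves to $\exp(-n\Delta^2/C)$, with $C$ now depending on $d$ and $\tau$.*

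In the last case, a union bound shows that $N$ graphs with $n\ge C\Delta^{-2}\ln(N/\delta)$ nodes each are all classified correctly with probability at least $1-\delta$.

**Corollary 3.3 (The trade-off).** *For $\Delta\le1/C$ and all $m\ge5$, with $C=C(d)$,*
$$L^{-C}\le\frac{n_d^*(m,\Delta)}{\Delta^{-\max\{2,\Phi(m/L)\}}}\le L^C.$$

The next theorem removes the dependence on the dimension.

**Theorem 3.4 (Dimension-free bound).** *There is an absolute constant $C$, and for each $\epsilon\in(0,1]$ a constant $C_\epsilon$, with the following property. Let $\Delta\le1/C$, and let $P_1,\dots,P_K$ be $\Delta$-separated distributions on $\mathbb R^d\times\{0\}$. For every $m\ge C_\epsilon K^2L$ and every $n$, some references of size $m$ in $\mathbb R^{d+1}$ satisfy*
$$\mathrm{err}_n\le\frac{CK^3}{n\Delta^{2+\epsilon}}.$$

The exponent in Theorem 3.1 comes from the following inequality.

**Lemma 3.5 (Few sign changes force low frequencies).** *Let $\nu=\sum_{j=1}^sc_j\nu_j$, where the $\nu_j$ are probability measures on pairwise disjoint bounded intervals of $\mathbb R$, with single points allowed. Let $G=\nu*e^{-x^2/2}$. For every real $t$,*
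$$\int e^{t\xi}|\hat G|^2\,d\xi\le\Big(\sum_{j<s}\int e^{t\xi}h_j^2\,d\xi\Big)\int|\hat G|^2\,d\xi.\tag{5}$$
*Consequently, for $r>0$ and $0<v<1$,*
$$\int_r^\infty|\hat G|^2\,d\xi\le v^{-1}e^{2s\operatorname{artanh}v-vr^2}\int|\hat G|^2\,d\xi.\tag{6}$$

### 3.3 Bound Discussion

**I. The reference size has a sharp threshold.** For two classes in fixed dimension, Corollary 3.3 gives the following exponents.

| $m/\ln(1/\Delta)$ | $\to0$ | $0.1$ | $0.25$ | $0.4$ | $\ge\tau_*$ |
|---|---|---|---|---|---|
| exponent of $1/\Delta$ in $n_d^*$ | $4$ | $3.46$ | $2.89$ | $2.42$ | $2$ |

**II. Approximating the classes is wasteful.** The kernel mean of an $m$-point reference has norm at least $m^{-1/2}$. The kernel mean of the uniform distribution on a long interval has norm close to zero. So an argument that approximates every class to within $\Delta$ needs $m\gtrsim\Delta^{-2}$, even for $d=1$.

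**III. The bandwidth matters.** As in (1), the kernel that defines $\Delta$ is also the kernel of the classifier. If the classifier uses $k^2$ while $\Delta$ is still measured with $k$, then $m=5$ gives $\mathrm{err}_n\le e^{-c(d)n\Delta^2}$ for two classes (Remark B.3). This supports the choice of Wang and Fan to train the bandwidth.

**IV. The results concern the reference layer.** The embedding distributions are taken as given. Our references have very small score margins, and we do not claim that cross-entropy training finds them.

## 4 Related Work

Condition (1) rests on the MMD concentration bound of Gretton et al. (2012). Gerber et al. (2023) study the labelling of a sample under MMD separation and prove a trade-off between the amounts of labelled and unlabelled data. In our problem the distributions are known, and the limited resource is the size of the classifier. Kernel thinning (Dwivedi and Mackey, 2021) improves on sampled references under tail assumptions, but it approximates the distribution and so is subject to point II. Point III uses the square-root kernel that also underlies their method. Jitkrittum et al. (2016) and Kübler et al. (2022) choose test locations or witness functions by signal-to-noise ratio, and our upper bounds use that criterion. We know of no earlier determination of the number of points needed to reach the graph size $\Delta^{-2}$.

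The closest predecessor of Lemma 3.5 is due to Erdélyi et al. (2020). In our normalization, they bound $|\hat G(\xi)|^2/\|\hat G\|_2^2$ by $e^{-\xi^2/2}$ when $\nu$ has $s$ atoms and $|\xi|\ge6\sqrt s$. Our integrated bound decays beyond $\sqrt{2s}$ at the rate $J$ of the Hermite functions, and it needs only a bound on sign changes. Both features are used in Theorem 3.1(a). Zhang (2026) proves extrapolation bounds for sparse Fourier sums, including an exact one for a one-sided exponential weight. The link between sign changes and low frequencies is the Sturm–Hurwitz principle; see Eremenko and Novikov (2003) and Steinerberger (2018). Yarotsky (2012) applied the Harish-Chandra–Itzykson–Zuber formula to Gaussian interpolation.

We also borrow three standard devices: linear recurrences for exponential sums (Chen and Price, 2019), the Fock representation (Bargmann, 1961), and ball growing (Awerbuch and Peleg, 1990).

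## 5 Conclusions

For two classes in fixed dimension, optimized references reduce the requirement $m\gtrsim\Delta^{-2}$ to $m\approx0.557\ln(1/\Delta)$. Any smaller constant costs a power of $1/\Delta$ in graph size, and we have identified that power. We have not determined the exact trade-off in growing dimension or for more classes. We also do not know whether Theorem 3.4 holds with exponentially small error.

## Appendix A. Proof Setups

We use three published results.

**Harish-Chandra–Itzykson–Zuber formula** (Harish-Chandra, 1957; Itzykson and Zuber, 1980). Let $V(a)=\prod_{j<l}(a_l-a_j)$, and let $\mathsf U$ be a Haar unitary matrix of order $s$. There is $c_s\neq0$ such that, for $a,\xi\in\mathbb R^s$,
$$\det[e^{-ia_j\xi_l}]=c_sV(a)V(\xi)\,\mathbb E\exp\big(-i\operatorname{tr}(\mathsf U\operatorname{diag}(a)\mathsf U^*\operatorname{diag}(\xi))\big).$$

**Mean central limit theorem** (Goldstein, 2010). A sum of i.i.d. copies of $Y$ is within Wasserstein distance $W_1\le\mathbb E|Y-\mathbb EY|^3/\operatorname{Var}Y$ of the normal law with the same mean and variance. In particular, the distance is at most $2M$ if $|Y|\le M$.

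**Kolmogorov–Rogozin inequality** (Rogozin, 1961). Suppose that $Y$ lies in each interval of length $\lambda$ with probability at most $1-p$. Then a sum of $n$ i.i.d. copies lies in each such interval with probability at most $C/\sqrt{pn}$, where $C$ is absolute.

## Appendix B. Proofs of the Lemmas and Theorems

### B.1 Proof of Lemma 2.1

Correctness is defined by strict inequalities. So if positive multiples of the score differences converge pointwise, Fatou's lemma bounds the limit superior of the errors by the error of the limiting rule. It is therefore enough to obtain each rule through successive limits.

(a) Let reference $y$ consist of the points $b_l+\varepsilon c_{yl}$ and the two points $Te_1$ and $(T+r_y)e_1$. As $T\to\infty$, the score (2) tends, up to a common constant, to
$$\frac2{mn}\sum_{i,l}k(X_i,b_l+\varepsilon c_{yl})-E_y(\varepsilon)-\frac2{m^2}e^{-r_y^2/2}.$$
Here $E_y(\varepsilon)=E+O(\varepsilon)$ comes from pairs among the first $m-2$ points, and $E$ does not depend on $y$. For small $\varepsilon>0$, choose $r_y$ near $1$ so that
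$$E_y(\varepsilon)+\frac2{m^2}e^{-r_y^2/2}=E+\frac2{m^2}e^{-1/2}+\frac{2\varepsilon}mt_y.$$
Divide the score differences by $2\varepsilon/m$ and let $\varepsilon\to0$.

(b) Put one point of one reference at $z$, and translate its other $m-1$ points to infinity as a rigid cluster. Send the points of the other reference to infinity and away from each other. The score difference tends to $\frac2{mn}\sum_ik(z,X_i)-S/m^2$, where $S$ is the off-diagonal kernel sum of the cluster. This sum can take any value in $(0,(m-1)(m-2)]$. For $m\ge5$, that range contains $2mt$. ∎

### B.2 Proof of Lemma 3.5

Assume $\nu\ne0$, and order the intervals from left to right. The functions $\hat\nu_j$ are linearly independent. Let $u_1,\dots,u_s$ be an orthonormal basis of their span in $L^2(e^{-\xi^2}d\xi)$, with $u_1\propto\hat\nu$. Since $|\hat G|^2=2\pi|\hat\nu|^2e^{-\xi^2}$, it suffices to bound
$$\Lambda=\sum_j\int e^{t\xi}|u_j|^2e^{-\xi^2}d\xi.$$
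Put $W(\xi)=\det[\hat\nu_j(\xi_l)]$ for $\xi\in\mathbb R^s$. This is a constant multiple of $\det[u_j(\xi_l)]$, and expanding the latter determinant gives
$$\Lambda=\frac{\int\sum_le^{t\xi_l}\,|W|^2e^{-|\xi|^2}d\xi}{\int|W|^2e^{-|\xi|^2}d\xi}.\tag{7}$$

By multilinearity, $W(\xi)=\int\det[e^{-ia_j\xi_l}]\prod_jd\nu_j(a_j)$. The ordering of the intervals gives $V(a)>0$ almost everywhere in this integral. The Harish-Chandra–Itzykson–Zuber formula therefore yields
$$W(\xi)=\mathrm{const}\cdot V(\xi)\,\mathbb Ee^{-i\operatorname{tr}(\mathsf A\operatorname{diag}\xi)}$$
for a bounded, unitarily invariant random Hermitian matrix $\mathsf A$.

Let $\mathsf B$ be the difference of two independent copies of $\mathsf A$. Let $\mathsf X$ be an independent Hermitian matrix with density proportional to $e^{-\operatorname{tr}\mathsf X^2}$. Its eigenvalues have density proportional to $V(\xi)^2e^{-|\xi|^2}$. Hence
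$$\Lambda=\frac{\mathbb E[\operatorname{tr}(e^{t\mathsf X})\,e^{i\operatorname{tr}\mathsf{BX}}]}{\mathbb Ee^{i\operatorname{tr}\mathsf{BX}}}=\frac{\mathbb E[e^{-\operatorname{tr}\mathsf B^2/4}\operatorname{tr}e^{t(\mathsf X+i\mathsf B/2)}]}{\mathbb Ee^{-\operatorname{tr}\mathsf B^2/4}}.$$
The second equality shifts the contour in each real coordinate of $\mathsf X$. This is allowed because $\operatorname{tr}e^{t\mathsf X}$ is entire and of exponential growth.

Triangularize $\mathsf X+i\mathsf B/2$ in an orthonormal basis. The real parts of its eigenvalues are the diagonal entries $\mathsf X_{jj}$ in that basis. By Jensen's inequality,
$$|\operatorname{tr}e^{t(\mathsf X+i\mathsf B/2)}|\le\sum_je^{t\mathsf X_{jj}}\le\operatorname{tr}e^{t\mathsf X}.$$
Thus $\Lambda\le\mathbb E\operatorname{tr}e^{t\mathsf X}$. Identity (7), applied to the span of $1,\xi,\dots,\xi^{s-1}$, shows that this expectation equals $\sum_{j<s}\int e^{t\xi}h_j^2$. This proves (5).

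For (6), put $z=(1-v)/(1+v)$. Mehler's formula $\sum_jz^jh_j(\xi)^2=(\pi(1-z^2))^{-1/2}e^{-v\xi^2}$ gives
$$\sum_{j<s}\int e^{t\xi}h_j^2\le z^{-s}(1-z)^{-1}e^{t^2/(4v)}.$$
Apply Markov's inequality with $t=2vr$, and use $1-z\ge v$ and $z^{-1}=e^{2\operatorname{artanh}v}$. ∎

### B.3 Proof of Theorem 3.1

We first record two properties of Gaussian sums that hold regardless of cancellation.

**Lemma B.1.** *Let $f=\sum_{j=1}^qc_jk(a_j,\cdot)$ and $x\in\mathbb R^d$.*

*(i) If $|x-a_j|\ge b>0$ for all $j$ and $qe^{-b/q}\le1$, then $|f(x)|\le4qe^{-b/q}\sup_{B(x,1)}|f|$.*

*(ii) We have $|f|\ge|f(x)|/(2q)$ on at least a fraction $1/(2q^{d+1})$ of $B(x,1)$.*

*Proof.* Translate so that $x=0$. Then $F(y)=e^{|y|^2/2}f(y)$ is a combination of the functions $e^{a_j\cdot y}$.

(i) Let $T_jF(y)=F(y+a_j/(q|a_j|))$. The operator $\prod_j(I-e^{-|a_j|/q}T_j)$ annihilates $F$. Expanding it at $0$ gives
$$|F(0)|\le\big((1+e^{-b/q})^q-1\big)\sup_{B_1}|F|\le2qe^{-b/q}e^{1/2}\sup_{B_1}|f|.$$

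(ii) For $|y|\le1/q$, the sequence $(F(ly))_{l\in\mathbb Z}$ satisfies a linear recurrence with $q+1$ coefficients. Shifting the largest coefficient to index $0$ gives $|F(0)|\le q\max_{1\le|l|\le q}|F(ly)|$. One value of $l$ attains this maximum on at least a fraction $1/(2q)$ of $B_{1/q}$. Dilation by $l$ maps that set into $B_1$ without decreasing its volume, and $|f|\ge|F|/2$ on $B_1$. ∎

Now let $L$ be large, and put $b=L^4$ and $\beta=e^{-L^2}$. Then $\|\rho-\gamma\|_1\le\beta$.

**Step 1: Separation.** For $\sigma=P_1-P_2$ we have
$$\mathrm{MMD}^2(P_1,P_2)=(2\pi)^{-d/2}\int|\hat\sigma|^2e^{-|\xi|^2/2}d\xi.\tag{8}$$
The Fourier transform of $\sin(\omega x_1)\gamma$ has modulus at least $1/4$ on $B(\omega e_1,L^{-2})$. Therefore
$$\mathrm{MMD}(P_1,P_2)\ge c\eta L^{-d}e^{-\omega^2/4}-\beta=cL\Delta-\beta\ge\Delta.$$

**Step 2: Localization.** The rule compares $\sum_if(X_i)$ with a threshold $t$, where $f=\sum_{j\le2m}c_jk(a_j,\cdot)$. In case (a), we rescale so that $m$ coefficients equal $1$ and $m$ equal $-1$, and we put $s=m$. In case (b) we put $s=2m$. We may assume $f\not\equiv0$.

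For some $0\le r\le6Lb$, the annulus $r<|x|\le r+3b$ contains no centre $a_j$. Write $f=f_0+f_1$, where $f_0$ collects the centres in $B_r$. Define
$$M=\max_{B_{r+2b}}|f|,\qquad M_0=\max_{\mathbb R^d}|f_0|,\qquad M_1=\max_{B_{r+2b}}|f_1|.$$
Since $f$ is analytic, $M>0$. Lemma B.1(i), iterated in the case of $f_0$, gives
$$|f_0(x)|\le\beta^jM_0\ \text{ for }|x|\ge r+b+j-1,\ j\ge1,\qquad|f_1|\le\beta M_1\ \text{ on }B_{r+2b-1}.\tag{9}$$
Evaluating $f=f_0+f_1$ where $M_0$ and $M_1$ are attained gives $M_0\le M+\beta M_1$ and $M_1\le M+\beta M_0$. Hence $M_0,M_1\le2M$.

It follows that $|f|\le4\beta M$ on the annulus $r+b\le|x|\le r+2b-1$. By Lemma B.1(ii), $|f|\ge M/(4L)$ on a subset of $B_{r+2b+1}$ of volume at least $L^{-C}$. Both sets lie in $B_{L^6}$. So, for every interval $I$ of length $\lambda=M/(8L)$,
$$U(f\in I)\le1-L^{-C},\tag{10}$$
where $C$ does not depend on $A$.

**Step 3: The difference of means.** For a unit vector $u$, let
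$$g_u(x)=\int_{u^\perp}f_0(xu+y)\,dy=(2\pi)^{(d-1)/2}\sum_{|a_j|\le r}c_je^{-(x-u\cdot a_j)^2/2}.$$
Then $\hat g_u(\xi)=\hat f_0(\xi u)$. By (9), the quantities $\|f_0\|_1$, $\|g_u\|_2$ and $\int(1+|x|)|g_u|$ are at most $L^CM$. We claim that
$$\int_{|\xi-\omega|\le1/L}|\hat g_u|^2d\xi\le L^{C'}M^2e^{-J(s,4L)},\tag{11}$$
where $C'$ may depend on $A$. On this interval $\xi^2\ge4L-C'\ln L$. We use (6) with $v=\sqrt{1-s/(2L)}\ge2^{-1/2}$, and distinguish three cases.

- In case (b), inequality (6) applies to $g_u$ and gives (11).
- In case (a), suppose that the coefficients of $f_0$ have nonzero sum. This sum is an integer, so $\|f_0\|_1\ge(2\pi)^{d/2}$. Thus $|\hat g_u(\xi)|\le2m\|f_0\|_1e^{-\xi^2/2}$, which gives (11) because $J(s,4L)\le4L$.
- In case (a), suppose that the sum is zero. The primitive $G(x)=\int_{-\infty}^xg_u$ is a constant times $F*e^{-x^2/2}$, where $F$ is a compactly supported integer-valued step function of total variation at most $2m$. Such a function changes sign at most $m-1$ times, so (6) applies to $G$ with $s=m$. We have $\|G\|_2^2\le\|G\|_\infty\|G\|_1\le\|g_u\|_1\int|x||g_u|$ and $|\hat g_u|=|\xi||\hat G|$. This gives (11).

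Next,
$$\Big|\int f_0e^{-i\omega x_1}d\gamma\Big|\le\int|\hat f_0(\xi)|\,e^{-L^4|\xi-\omega e_1|^2/2}d\xi.$$
The region $|\xi-\omega e_1|>1/L$ contributes at most $Ce^{-L^2/4}\|f_0\|_1$. On the remaining region we use polar coordinates, Cauchy–Schwarz and (11). Replacing $\gamma$ by $\rho$ and then $f_0$ by $f$ costs $O(\beta M)$. Since $J(s,4L)=L\Phi(s/L)$, we obtain
$$\Gamma:=|Q_1f-Q_2f|\le L^{C'}M\Delta^{\Phi(s/L)/2}.\tag{12}$$

**Step 4: The error probability.** Let $\alpha$ be the absolute difference between the probabilities of $\sum_if(X_i)>t$ under the two classes. Then $\mathrm{err}_n\ge(1-\alpha)/2$. If $n\le1/(10\eta)$, total variation gives $\alpha\le n\eta\le0.1$.

Otherwise, condition on the number $n'$ of nodes drawn from the component $U$. It has the same law in both classes, and $n'\ge n/4$ except with probability $e^{-n/8}$. The statistic is $S_y+T$, where $S_y$ comes from $Q_y$ and the independent term $T$ comes from $U$.

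On the support of $Q_y$ we have $|f|\le M$. The variances of $f$ under $Q_1$ and $Q_2$ differ by at most $6\eta M^2$. The mean central limit theorem gives
$$W_1(S_1,S_2)\le4M+n\Gamma+M\sqrt{6\eta n}.$$
Couple $S_1$ and $S_2$ optimally and independently of $T$. The two decisions differ only if $T$ falls in an interval of length $|S_1-S_2|$. By (10) and the Kolmogorov–Rogozin inequality, this has probability at most $L^C(1+W_1(S_1,S_2)/\lambda)/\sqrt{n'}$. Hence
$$\alpha\le e^{-n/8}+L^{C_0}\big(n^{-1/2}+\sqrt\eta+\sqrt n\,\Gamma/M\big),$$
where $C_0$ does not depend on $A$.

Take $A=2C_0+2$. Since $n>1/(10\eta)$, all terms except the last are $O(1/L)$. By (12), so is the last if $n\le L^{-C}\Delta^{-\Phi(s/L)}$ with $C$ large enough. Thus $\alpha\le0.2$ for large $L$. ∎

### B.4 Proofs of Theorem 3.2 and Corollary 3.3

**Lemma B.2.** *If $x^2\ge2j$, then $h_j(x)^2\ge e^{-J(j,x^2)}/(e\sqrt{\pi(j+1)})$.*

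*Proof.* The case $j=0$ is immediate, so let $j\ge1$ and $x>0$. The monic Hermite polynomials satisfy $p_{l+1}=xp_l-\frac l2p_{l-1}$, and $h_j^2=2^jp_j^2e^{-x^2}/(j!\sqrt\pi)$.

The function $\lambda(y)=(x+\sqrt{x^2-2y})/2$ is decreasing and satisfies $\lambda=x-y/(2\lambda)$. By induction, $p_{l+1}/p_l\ge\lambda(l)$ for $l<j$. So $\ln p_j\ge\int_0^j\ln\lambda(y)\,dy$. Together with $j!\le e\sqrt{j+1}\,(j/e)^j$, this gives
$$e\sqrt{\pi(j+1)}\,h_j(x)^2\ge\exp\Big(-x^2+\int_0^j\ln\frac{2\lambda(y)^2}y\,dy\Big).$$
By (4), the integrand equals $-\partial_yJ(y,x^2)$. Finally, $J(0,x^2)=x^2$. ∎

**Step 1: Filters.** We use the Gaussian $e^{-|x|^2/2}$ and the functions
$$\psi_{j,u}(x)=h_j'(u\cdot x)\,e^{-|x_\perp|^2/2},\qquad|u|=1,\quad0\le j\le m-3,$$
where $x_\perp$ is the component of $x$ orthogonal to $u$. A translate $\psi_{j,u}(\cdot-z)$ is a combination of the derivatives of orders $1,\dots,j+1$ of $k(z,\cdot)$ along $u$. By finite differences, it is a limit of combinations of $j+1$ functions $u\cdot\nabla_bk(b,\cdot)$. So Lemma 2.1 covers the threshold tests below.

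Standard Hermite identities give
$$|\hat\psi_{j,u}(\xi)|^2=(2\pi)^d(u\cdot\xi)^2h_j(u\cdot\xi)^2e^{-|\xi_\perp|^2},\qquad\|\psi_{j,u}\|_1\|\psi_{j,u}\|_\infty\le C(j+1)^2.$$
For the second estimate, use $h_j'=\sqrt{j/2}\,h_{j-1}-\sqrt{(j+1)/2}\,h_{j+1}$, $\|h_j\|_\infty\le1$ and $\|xh_j\|_2^2=j+\frac12$.

**Step 2: Averaging over translations.** Let $\sigma=P_1-P_2$. For a filter $\psi$, put
$$g(z)=\int\psi(x-z)\,d\sigma(x),\qquad R(z)=\int\psi(x-z)^2\,d(P_1+P_2)(x).$$
Let $\kappa$ be the supremum of $g^2/(R+\|\psi\|_\infty|g|)$ over all filters and all $z$, with $0/0=0$. Choose a translate with ratio at least $\kappa/2$, and put the threshold midway between the two means. By Bernstein's inequality, the error is at most $e^{-n\kappa/16}$. It remains to bound $\kappa$ from below.

Integrating $g^2\le\kappa(R+\|\psi\|_\infty|g|)$ over $z$ and applying Plancherel's theorem gives, for every filter,
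$$(2\pi)^{-d}\int|\hat\sigma|^2|\hat\psi|^2\,d\xi\le4\kappa\|\psi\|_1\|\psi\|_\infty.\tag{13}$$

**Step 3: Frequency shells.** Let $S_l=\{l\le|\xi|^2<l+1\}$. We claim that
$$\int_{S_l}|\hat\sigma|^2\le C\kappa(l+1)^Ce^{J(m-3,l)}.\tag{14}$$
For $l\le2$, use the Gaussian filter in (13). For $l\ge3$, take $j=\min\{m-3,\lfloor(l-1)/2\rfloor\}$ and average (13) over uniformly distributed $u$. For each $\xi\in S_l$, the event $|\xi_\perp|\le1$ has probability at least $cl^{-(d-1)/2}$. On this event, $2j\le l-1\le(u\cdot\xi)^2\le l+1$. Lemma B.2 and the bound $J(j,l+1)\le J(m-3,l)+3$ now give (14).

Put $w=4L+2d\ln L$. For large $L$, the region $|\xi|^2>w$ contributes at most $\Delta^2/2$ to (8). Let $E=J(m-3,w)-w/2$. By convexity, $J(m-3,l)-l/2\le lE/w$ for $0\le l\le w$. So (8) and (14) imply
$$\Delta^2\le C\kappa\sum_{0\le l\le w}(l+1)^Ce^{lE/w}.$$
By (4) and the Lipschitz property, $E\le(\Phi(m/L)-2)L+C\ln L$. Hence $\kappa\ge L^{-C}\Delta^{\max\{2,\Phi(m/L)\}}$.

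If $m\ge\tau L$ with $\tau>\tau_*$, then $E/w\le-c(\tau)<0$ for large $L$. The sum is then bounded, and $\kappa\ge c(d,\tau)\Delta^2$. This proves Theorem 3.2. ∎

*Proof of Corollary 3.3.* The upper bound follows from Theorem 3.2. If $\Phi(m/L)>2$, then $m<L$ and Theorem 3.1(a) gives the lower bound. Otherwise, take two points with kernel value $1/2$, and give them masses $(1\pm\Delta)/2$ in opposite orders in the two classes. The MMD is $\Delta$, and the Kullback–Leibler divergence is at most $3\Delta^2$. By Pinsker's inequality, error $1/4$ requires $n\ge1/(6\Delta^2)$. ∎

**Remark B.3.** If the classifier uses $k^2$, Lemma 2.1(b) supplies the filter $\psi=e^{-|x|^2}$, for which $|\hat\psi|^2=\pi^de^{-|\xi|^2/2}$. Then (8) and (13) give $\kappa\ge c\Delta^2$ directly. This proves point III.

### B.5 Proof of Theorem 3.4

All constants here are independent of $d$. We represent the kernel in $L^2(\mathbb R^d)$ by
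$$\phi(x)(t)=(2/\pi)^{d/4}e^{-|t-x|^2},\qquad\langle\phi(x),\phi(x')\rangle=k(x,x').$$

**Lemma B.4.** *Let $P$ be a probability measure, and let $\sigma$ be a signed measure with $|\sigma|\le3P$. Suppose that $\mu=\int\phi\,d\sigma$ has norm at least $\Delta$, where $\Delta\le1/C$. Then there are $z\in\mathbb R^d$, $\zeta\in\mathbb C^d$ and $j\le C_\epsilon L$ such that*
$$\psi(x)=e^{-|x-z|^2/2}\operatorname{Re}\big[(\zeta\cdot(x-z))^j\big]$$
*satisfies $(\sigma\psi)^2\ge c\Delta^{2+\epsilon}P\psi^2>0$.*

*Proof.* Let $\kappa$ be the supremum of $(\sigma\psi)^2/P\psi^2$ over these functions.

**Step 1: Hermite projections.** Fix $z$ and translate it to $0$. The Hermite generating function gives
$$\phi(x)=e^{-|x|^2/2}\sum_{a\in\mathbb N^d}\frac{x^a}{\sqrt{a!}}\,e_a$$
for an orthonormal basis $(e_a)$. Let $\Pi_j$ be the projection onto total degree $j$. Then
$$\langle\Pi_j\phi(x),\Pi_j\phi(x')\rangle=e^{-(|x|^2+|x'|^2)/2}(x\cdot x')^j/j!.$$
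In particular, $j\mapsto\|\Pi_j\phi(x)\|^2$ is the Poisson distribution with mean $|x|^2$.

For a standard complex Gaussian vector $\zeta$, we have $\mathbb E(\zeta\cdot x)^j\overline{(\zeta\cdot x')^j}=j!(x\cdot x')^j$. Apply the definition of $\kappa$ to the real and imaginary parts of $e^{-|x|^2/2}(\zeta\cdot x)^j$. The imaginary part is zero if $j=0$, and otherwise has the allowed form after a change of phase in $\zeta$. Averaging over $\zeta$ gives
$$\|\Pi_j\mu\|^2\le\kappa\int\|\Pi_j\phi(x)\|^2\,dP(x)\qquad(j\le C_\epsilon L).\tag{15}$$
Let $T_\alpha=\sum_je^{ij\alpha}\Pi_j$. Substituting $e^{i\alpha}x$ in the generating function gives the pointwise identity
$$|T_\alpha\phi(x)|=\phi(x\cos\alpha).\tag{16}$$

**Step 2: Clustering.** Put $r_0=5\sqrt L$. Call $x$ *heavy* if $P(B(x,r_0))\ge\Delta^4$, and *light* otherwise. Every measurable set $E$ of light points satisfies
$$\Big\|\int_E\phi\,d\sigma\Big\|^2\le9P(E)(\Delta^4+e^{-r_0^2/2})\le18\Delta^4P(E).\tag{17}$$
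So the contribution $\mu_h$ of the heavy points to $\mu$ has norm at least $\Delta/2$.

Let $Z$ be a maximal set of heavy points with mutual distances greater than $2r_0$. Then $|Z|\le\Delta^{-4}$, and every heavy point is within $2r_0$ of $Z$. For each $z\in Z$, there is $r_z=100^ir_0$ with $0\le i\le4/\epsilon$ and
$$p_z:=P(B(z,100r_z))\le\Delta^{-\epsilon}P(B(z,r_z)),$$
since otherwise some ball would have mass greater than $1$.

Select disjoint balls $B(z,r_z)$ greedily in order of decreasing radius, and let $Z'$ be their centres. Then $\sum_{z\in Z'}p_z\le\Delta^{-\epsilon}$. Assign each point of $Z$ to some $z\in Z'$ within distance $2r_z$. Partition $\mathbb R^d$ into the Voronoi cells of $Z$, and let $W_z$ be the union of the cells of the points assigned to $z$.

**Step 3: Low degrees capture each cluster.** Fix $z\in Z'$ and translate it to $0$. Write $r=r_z$, $W=W_z$ and $D=2\lceil1000r^2\rceil$. Let $Y+D/2$ be binomial with parameters $D$ and $1/2$, and put $\chi(j)=\Pr(|j-Y|\le D)$.

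Then $\chi(j)=1$ for $|j|\le D/2$ and $\chi(j)=0$ for $|j|>3D/2$. Its Fourier series satisfies $|\hat\chi(\alpha)|\le(2D+1)\cos^D(\alpha/2)$. Define
$$S=\sum_j\chi(j)\Pi_j=\frac1{2\pi}\int_{-\pi}^\pi\hat\chi(\alpha)T_\alpha\,d\alpha.$$
We claim that every heavy point $x$ satisfies
$$\|1_W(I-S)\phi(x)\|\le\Delta^{10}.\tag{18}$$
If $|x|\le20r$, the squared norm is at most $\Pr(\mathrm{Poisson}(400r^2)>1000r^2)\le e^{-r^2}\le\Delta^{25}$.

Now let $|x|>20r$. The angles $|\alpha|>1/4$ contribute at most $(2D+1)e^{-D/128}\le e^{-r^2}$ to the norm. For $|\alpha|\le1/4$, the point $x\cos\alpha$ is within $0.04|x|+2r_0\le0.14|x|$ of some point of $Z$. It is at distance at least $0.96|x|-2r\ge0.86|x|$ from every point assigned to $z$. So each cell in $W$ lies in a half-space at distance at least $0.36|x|\ge7r$ from $x\cos\alpha$.

By (16), $|T_\alpha\phi(x)|^2$ is the density of $\mathcal N(x\cos\alpha,I/4)$. A union bound over the cells gives $\|1_WT_\alpha\phi(x)\|^2\le\Delta^{-4}e^{-98r^2}$. This includes $T_0=I$. The norm in (18) is therefore at most $e^{-r^2}+(2D+2)\Delta^{-2}e^{-49r^2}\le\Delta^{10}$.

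**Step 4: Summation.** Let $\Pi=\sum_{j\le3D/2}\Pi_j$, and choose $C_\epsilon$ so that $3D/2\le C_\epsilon L$ for every cluster. By (18),
$$\|1_W\mu_h\|\le\|\Pi\mu\|+\|\Pi(\mu-\mu_h)\|+3\Delta^{10}.$$
For $|x|>100r$, the Poisson lower tail gives $\|\Pi\phi(x)\|^2\le e^{-r^2}\le\Delta^{25}$. Hence (15) and (17) imply
$$\|\Pi\mu\|^2\le\kappa(p_z+\Delta^{25}),\qquad\|\Pi(\mu-\mu_h)\|\le\sqrt{18\Delta^4p_z}+3\Delta^{12}.$$
Since $p_z\ge\Delta^4$, we obtain $\|1_{W_z}\mu_h\|^2\le C(\kappa+\Delta^4)p_z$. Summing over $Z'$ gives $\Delta^2/4\le C(\kappa+\Delta^4)\Delta^{-\epsilon}$. As $\epsilon\le1$ and $\Delta$ is small, $\kappa\ge c\Delta^{2+\epsilon}$. ∎

*Proof of Theorem 3.4.* For each pair $a<b$, apply Lemma B.4 in $\mathbb R^d$ with
$$\sigma=P_a-P_b,\qquad P=\frac13\Big(P_a+P_b+\frac1K\sum_yP_y\Big).$$
Scale the resulting function $\psi_{ab}$ so that $\sigma\psi_{ab}=1$. Then $P_y\psi_{ab}^2\le CK\Delta^{-2-\epsilon}$ for every class $y$.

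Let $\Psi=(\psi_{ab})_{a<b}$. The centroids $P_y\Psi$ are at mutual distance at least $1$. Assign a graph to the centroid nearest to $\frac1n\sum_i\Psi(X_i)$. By Chebyshev's inequality, the error is at most $CK^3/(n\Delta^{2+\epsilon})$. This is a score rule whose functions $f_y$ lie in the span of the $\psi_{ab}$.

It remains to realize this rule. For $j\ge1$ and $w\in\mathbb C$, expanding the exponential gives
$$\sum_{l=0}^{2j-1}(-1)^l\exp\big(\varepsilon\operatorname{Re}(e^{i\pi l/j}w)\big)=\frac{4j(\varepsilon/2)^j}{j!}\operatorname{Re}(w^j)+O(\varepsilon^{j+1}).$$
Take $w=\zeta\cdot(x-z)$ and multiply by $e^{-|x-z|^2/2}$. This shows that each $\psi_{ab}$ is a pointwise limit of combinations of at most $\max\{1,2j\}$ Gaussians $k(q,\cdot)$ with $q\in\mathbb R^d$.

On $\mathbb R^d\times\{0\}$, the function $k(q,\cdot)$ equals $-e^{1/2}$ times the derivative of the kernel with respect to the last coordinate of its centre, taken at $(q,1)$. After enlarging $C_\epsilon$, Lemma 2.1(a) therefore applies in $\mathbb R^{d+1}$ whenever $m\ge C_\epsilon K^2L$. ∎
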